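# Optimal Block Sizes for Harmonic Kernel Decompositions on Spheres and Tori

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite symmetry group splits the matrices of a variational Gaussian process into blocks. We determine how small these blocks can be. Consider a model on the unit sphere of $\mathbb R^d$, $d\ge3$, that resolves the $n$ spherical harmonics up to a given degree. The smallest block size over all finite groups of isometries is $n^{\beta+O(1/\log d)}$, where
$$\beta=\min\Big\{\frac12,\ \Big(1-\frac{\log d!}{2\log n}\Big)_+\Big\}.$$
Blocks of size $n^{o(1)}$ exist exactly when $d\ge(2-o(1))\log n/\log\log n$. Commuting transformations stop at $n^{1/2+o(1)}$ when dimension and degree are both large.

Above the threshold, we give a variational regression algorithm that costs $n^{1+o(1)}$ arithmetic operations per data point and pass. It matches the unrestricted variational solution for exchangeable inputs under a leverage condition. On the torus there is no threshold. For stationary kernels with coordinatewise decreasing spectrum, $n^{o(1)}$ orbits of one cyclic group, with $n^{1+o(1)}$ points in total, come within a factor three of the optimal rank-$n$ trace error, uniformly in the dimension.

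## 1 Introduction

Sparse variational Gaussian processes summarize a posterior through a finite set of inducing variables (Titsias, 2009). With $n$ variables they store $n^2$ covariance parameters and factorize matrices in $O(n^3)$ time. These costs are most restrictive in high dimension, where even the polynomials of low degree span a very large space.

Sun, Shi, Wilson and Grosse (2021) reduce both costs by symmetry. Their harmonic kernel decomposition uses commuting transformations of the input space to split a Gaussian process (GP) into independent components. Each component has its own inducing points and its own covariance block. The saving depends on the group, and their work leaves open how large it can be at a fixed accuracy. In particular, can a good group make the cost almost linear in $n$?

In this paper we answer the question for two families that they consider: inner-product kernels on the sphere and stationary kernels on the torus.

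On the sphere we find the optimal block size exponent over all finite groups of isometries, abelian or not (Theorem 3.4). For large $d$ there are three phases.

| Number of harmonics | Optimal block size, up to $n^{o(1)}$ | Attained by |
|---|---|---|
| $n\le\sqrt{d!}$ | $1$ | coordinate permutations |
| $\sqrt{d!}\le n\le d!$ | $n/\sqrt{d!}$ | coordinate permutations |
| $n\ge d!$ | $\sqrt n$ | commuting rotations |

Commuting transformations are therefore optimal in low dimension and polynomially suboptimal in high dimension. The main difficulty is the lower bound, which must cover every finite subgroup of $O(d)$. Its proof uses a published consequence of the classification of finite simple groups.

The optimal group in the first phase has $d!$ elements, so summing over it is impractical. We give an algorithm that avoids such sums and runs in almost linear time in exact arithmetic (Theorems 4.1 and 4.3). Its accuracy guarantee assumes a Gaussian likelihood, exchangeable input coordinates and small leverage.

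On the torus, one cyclic group suffices in every dimension, provided the spectrum decreases in each coordinate (Theorem 3.6). This result uses ordinary inducing points and measures error under the uniform distribution. Its constants depend on neither the dimension nor the kernel.

## 2 Background

### 2.1 Fourier Analysis on Finite Groups

A finite-dimensional complex representation $V$ of a finite group $G$ is a sum of irreducible representations $\rho$ with multiplicities $m_\rho$. We complexify real representations without comment. By Schur's lemma, the operators commuting with $G$ take the form
$$\bigoplus_\rho \mathbf B_\rho\otimes \mathbf I_{\dim\rho},\qquad \mathbf B_\rho\in\mathbb C^{m_\rho\times m_\rho}.$$
For a cyclic group, this is block diagonalization by the discrete Fourier transform (DFT). We define the **block size** $b$ and the **total degree** $D$ by
$$b(G,V)=\max_\rho m_\rho,\qquad D(G,V)=\sum_{\rho:\,m_\rho>0}\dim\rho .$$
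They satisfy
$$\dim V\le b(G,V)\,D(G,V).\tag{1}$$

### 2.2 Gaussian Processes

Let $f\sim\mathcal{GP}(0,k)$, where $k$ is a continuous kernel on a compact metric space. Write $\mathcal H$ for its reproducing kernel Hilbert space and $\mu$ for the input distribution.

Inducing variables $u_j$ determine a subspace $W\subset\mathcal H$, spanned by the functions $\mathrm{Cov}(u_j,f(\cdot))$. The Nyström approximation of $k$ is the reproducing kernel $Q_W$ of $W$. We measure its error by the norm and the trace of $k-Q_W$ as an integral operator on $L_2(\mu)$. The trace controls the gap in the variational lower bound (Burt et al., 2019).

Throughout, $C$ denotes an absolute constant that may change between occurrences. Subscripts indicate other dependencies.

## 3 Block Sizes of Harmonic Decompositions

This section relates block size to accuracy and then optimizes over the group. Proofs are given in Appendix A.2.

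### 3.1 Block Size and Accuracy

Let a finite group $G$ act on the inputs, with $k(gx,gx')=k(x,x')$.

**Definition 3.1 (Harmonic Inducing Space).** A finite-dimensional subspace $W\subset\mathcal H$ is *harmonic* if it is $G$-invariant.

This covers unions of orbits and invariant families of inter-domain variables. The $T\times m$ model of Sun et al. (2021) is contained in a harmonic space of block size at most $m$, whether or not its components share inducing points. The lower bounds below therefore apply to it.

**Proposition 3.2 (Accuracy).** *Let $V\subset\mathcal H$ be $G$-invariant of dimension $n$, and let $\lambda$ be the minimum of $\|h\|_{L_2}^2/\|h\|_{\mathcal H}^2$ over nonzero $h\in V$. Let $W$ be harmonic with block size $m$.*

1. *If $m<b(G,V)$, then $\|k-Q_W\|\ge\lambda$.*
2. *In all cases, $\operatorname{tr}(k-Q_W)\ge\lambda\,(n-mD(G,V))$.*

*Conversely, suppose $\lambda>0$ and $V$ is the span of all eigenfunctions with eigenvalue at least $\lambda$. Then some harmonic $W$ of block size at most $b(G,V)$ has $\|k-Q_W\|<\lambda$. Its inducing variables can be taken to be finite linear combinations of function values.*

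Thus $b(G,V)$ is exactly the block size needed to resolve a leading eigenspace $V$.

### 3.2 Inner-Product Kernels on the Sphere

Let $d\ge3$ and $p\ge1$. Let $V_p$ be the space of polynomials of degree at most $p$ restricted to $\mathbb S^{d-1}$. As a representation of $O(d)$, it is the sum of the homogeneous polynomials of degrees $p$ and $p-1$. Hence
$$n=\dim V_p=\binom{d+p-1}{p}+\binom{d+p-2}{p-1}.$$
Under the uniform measure, $V_p$ is a leading eigenspace of every inner-product kernel whose eigenvalues strictly decrease with the degree. The RBF kernel is an example. The lower bounds of Proposition 3.2 hold for any input distribution as long as $V_p\subset\mathcal H$.

Let $b^\star(d,p)$ be the minimum of $b(G,V_p)$ over all finite $G\subset O(d)$. Let $b^{\rm ab}(d,p)$ be the minimum over finite abelian groups.

**Theorem 3.3 (Commuting Transformations).**
$$b^{\rm ab}(d,p)=\binom{\lceil d/2\rceil-1+\lfloor p/2\rfloor}{\lfloor p/2\rfloor}.$$
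*In particular, $b^{\rm ab}=n^{1/2+o(1)}$ as $\min(d,p)\to\infty$.*

Our main result removes the restriction to commuting transformations.

**Theorem 3.4 (Optimal Block Size).** *Uniformly over $d\ge3$ and $p\ge1$,*
$$\frac{\log b^\star(d,p)}{\log n}=\min\Big\{\frac12,\Big(1-\frac{\log d!}{2\log n}\Big)_+\Big\}+O\Big(\frac1{\log d}\Big).$$
*Also, $b^{\rm ab}\le C_d\,b^\star$. Consequently, along any sequence with $n\to\infty$,*
$$b^\star=n^{o(1)}\quad\Longleftrightarrow\quad d\ge(2-o(1))\frac{\log n}{\log\log n}.\tag{2}$$

The lower bound follows from (1) and the next estimate.

**Proposition 3.5 (Total Degree).** *Every finite $G\subset O(d)$ satisfies*
$$D(G,V_p)\le C^d\max\{d,\ p/d\}^{d/2}\qquad\text{and}\qquad D(G,V_p)\le C_d\,p^{\lfloor d/2\rfloor}.$$

The two terms in the maximum correspond to permutations and to rotations. The proposition says that their benefits cannot be multiplied. By Proposition 3.2, the barrier also holds for the trace error: blocks much smaller than $n/D$ leave almost all of $V_p$ unresolved.

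Finiteness is essential. The full group $O(d)$ has block size one, but the only input distribution it preserves is the uniform one.

### 3.3 Stationary Kernels on the Torus

Equip $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ with the uniform measure. A continuous stationary kernel has the form
$$k(x,x')=\sum_{h\in\mathbb Z^d}\lambda_he^{2\pi i h\cdot(x-x')}.$$
Call $I\subset\mathbb Z^d$ *solid* if $h\in I$ and $|h'_c|\le|h_c|$ for all $c$ imply $h'\in I$. Call the spectrum *coordinatewise decreasing* if the same inequalities imply $\lambda_{h'}\ge\lambda_h$. Periodized RBF and Matérn kernels with arbitrary coordinate lengthscales have this property. So do their tensor products and additive combinations.

**Theorem 3.6 (One Cyclic Group).** *For every $\varepsilon>0$ there is $C_\varepsilon$ with the following property. Let $d\ge1$, and let $I\subset\mathbb Z^d$ be solid with $n$ elements. There is a union $Z$ of at most $C_\varepsilon n^\varepsilon$ orbits of one cyclic translation group, with $|Z|\le C_\varepsilon n^{1+\varepsilon}$, such that every continuous stationary kernel satisfies*
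$$\operatorname{tr}(k-Q_Z)\le3\sum_{h\notin I}\lambda_h .$$
*Here $Q_Z$ is the Nyström approximation with inducing points $Z$. For $\sigma>0$, solving a system in $\mathbf K_{ZZ}+\sigma^2\mathbf I$ and computing its log-determinant take $C_\varepsilon n^{1+\varepsilon}$ kernel evaluations and arithmetic operations.*

*If the spectrum is coordinatewise decreasing, then for every $n$ the same size and cost bounds can be met with trace error at most three times that of the best rank-$n$ approximation.*

The generator of the group and the base points of the orbits can be drawn uniformly at random. The construction succeeds with probability at least $1/2$.

## 4 Variational Gaussian Processes with Permutation Symmetry

We now turn the first phase of Theorem 3.4 into an algorithm. We count exact real operations and charge cubic cost for small symmetric eigenproblems. Proofs are given in Appendix A.3.

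### 4.1 Fast Linear Algebra

Let $I_p=\{\alpha\in\mathbb N_0^d:|\alpha|_1\le p\}$ and $\bar n=|I_p|\le(p+1)n$. Let $\mathcal A$ be the algebra of real $I_p\times I_p$ matrices that commute with coordinate permutations. A matrix in $\mathcal A$ has one free entry for each orbit of pairs $(\alpha,\beta)$.

Write $J=\dim\mathcal A$, and note that $J\ge p+1$. Lemma A.2 shows that
$$\log J\le(2\log n-\log d!)_++O\Big(\frac{\log n}{\log d}\Big).\tag{3}$$
In particular, $J=n^{o(1)}$ throughout the regime (2).

**Theorem 4.1 (Fast Algebra).** *Represent matrices in $\mathcal A$ by their $J$ free entries. After a random preprocessing step that succeeds almost surely, each of the following takes $nJ^{O(1)}$ operations and memory, preprocessing included:*

- *multiplying a matrix in $\mathcal A$ by an arbitrary vector or by another matrix in $\mathcal A$;*
- *computing $\varphi(\mathbf X)$ and its trace, for symmetric $\mathbf X\in\mathcal A$ and a scalar function $\varphi$ that can be evaluated on its spectrum.*

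This includes inverses, square roots and log-determinants. It has an immediate consequence for exact GPs.

**Corollary 4.2 (Sparse Grids).** *Let $k$ be any kernel on $\mathbb R^d$ that is invariant under simultaneous permutations of the coordinates. Given nodes $\xi_0,\dots,\xi_p$, consider the design $\{(\xi_{\alpha_1},\dots,\xi_{\alpha_d}):\alpha\in I_p\}$. For arbitrary responses with i.i.d. Gaussian noise, the exact regression weights and marginal likelihood require $J$ kernel evaluations and $nJ^{O(1)}$ operations.*

No product structure is needed, so radial Matérn kernels are covered.

### 4.2 Variational Inference

Let $\phi(x)=(x^\alpha)_{\alpha\in I_p}$. Suppose $Q(x,x')=\phi(x)^\top\mathbf C\phi(x')$, where $\mathbf C\in\mathcal A$ is positive semidefinite and $k-Q$ is a kernel. The truncation of an inner-product kernel to $V_p$ has this form (Appendix A.3). With $\psi=\mathbf C^{1/2}\phi$, we can write
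$$f=\psi^\top\mathbf u+f_\perp,\qquad \mathbf u\sim\mathcal N(0,\mathbf I),\qquad f_\perp\sim\mathcal{GP}(0,k-Q),$$
where the two terms are independent. We take $\mathbf u$ as inter-domain inducing variables.

Given $N$ observations $(x_i,y_i)$ with Gaussian noise of variance $\sigma^2$, define
$$\mathbf P=\mathbf I+\sigma^{-2}\sum_i\psi(x_i)\psi(x_i)^\top,\qquad \mathbf r=\sigma^{-2}\sum_iy_i\psi(x_i).$$
For $q(\mathbf u)=\mathcal N(\mathbf m,\mathbf S)$, the variational lower bound is
$$\text{const}+\mathbf r^\top\mathbf m-\tfrac12\mathbf m^\top\mathbf P\mathbf m-\tfrac12\operatorname{tr}(\mathbf P\mathbf S)+\tfrac12\log\det\mathbf S.\tag{4}$$
Its unrestricted maximizer is $\mathbf m^\star=\mathbf P^{-1}\mathbf r$, $\mathbf S^\star=\mathbf P^{-1}$. The harmonic model requires $\mathbf S\in\mathcal A$ and leaves the mean free. The regression function is not assumed to be symmetric.

**Theorem 4.3 (Harmonic Inference).**

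1. *For every dataset, the harmonic optimum has mean $\mathbf m^\star$ and covariance $\bar{\mathbf S}=\bar{\mathbf P}^{-1}$, where $\bar{\mathbf P}$ is the average of $\mathbf P$ over permutations. Computing $\bar{\mathbf S}$ and its log-determinant takes $(Nd+n)J^{O(1)}$ operations.*

2. *Suppose the inputs are i.i.d. from a permutation-invariant distribution $\mu$. Let $0<\eta\le1/5$ and $0<\delta<1$, and assume*
$$\tau:=\operatorname*{ess\,sup}_{x\sim\mu}\ \sigma^{-2}\psi(x)^\top(\mathbb E\mathbf P)^{-1}\psi(x)\le\frac{3\eta^2}{8\log(2\bar n/\delta)}.$$
*Then, with probability at least $1-\delta$,*
$$\frac{1-\eta}{1+\eta}\,\mathbf S^\star\preceq\bar{\mathbf S}\preceq\frac{1+\eta}{1-\eta}\,\mathbf S^\star .$$
*On this event, each step $\mathbf m\leftarrow\mathbf m+\bar{\mathbf S}(\mathbf r-\mathbf P\mathbf m)$ at least halves the $\mathbf P$-norm distance to $\mathbf m^\star$. A step costs $NnJ^{O(1)}$ operations.*

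All predictive variances obey the same ratio bounds. If $\mu$ lives on the sphere and dominates $c$ times the uniform measure, then $\tau\le n/(cN)$. In that case $N$ need only exceed $n$ by a logarithmic factor.

### 4.3 Computational Cost

**Time Complexity.** In the regime (2), a pass through the data costs $Nn^{1+o(1)}$, and a predictive mean and variance cost $n^{1+o(1)}$. Dense variational inference needs $O(Nn^2+n^3)$ for fitting and $O(n^2)$ per variance. For commuting transformations with $d$ and $p$ large, a standard dense factorization of the largest block already costs $n^{3/2-o(1)}$.

**Space Complexity.** In the same regime, the covariance has $n^{o(1)}$ free parameters. Working memory is $n^{1+o(1)}$, excluding the data.

## 5 Related Works

The closest work is Sun et al. (2021), who introduced harmonic variational GPs for commuting cyclic transformations. They did not analyze the optimal group or block size. Dutordoir et al. (2020) use spherical harmonic inducing variables, which diagonalize the prior covariance. Steinert and Ginsbourger (2026) study scalable GPs with equivariant sample paths, a constraint we do not impose. Group averaging of empirical covariances was analyzed by Shah and Chandrasekaran (2012), and the concentration step in Theorem 4.3 is of that kind.

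Block diagonalization by nonabelian groups is standard in polynomial optimization (Gatermann and Parrilo, 2004). Riener et al. (2013) show that permutation blocks stay bounded when the degree is fixed. Theorem 3.4 covers every relation between degree and dimension, and proves optimality among all finite groups. Its reduction to primitive groups follows work on Jordan's theorem (Collins, 2008; Green, 2020). The index bound in Jordan's theorem alone loses too much to give the exponent, so we bound the index and the number of relevant characters together.

Fast GP algebra on sparse grids is known for product kernels (Plumlee, 2014). Karvonen and Särkkä (2018) use fully symmetric sets to compute quadrature weights. Theorem 4.1 combines two classical ideas: Schur–Weyl duality and the unidirectional principle for sparse grids (Bungartz and Griebel, 2004).

On the torus, a single rank-1 lattice can attain only half the optimal approximation rate (Byrenheid et al., 2017). Cai, Dick and Goda (2025) overcome this in Korobov spaces with $O((\log T)^{2d-1})$ shifts of a $T$-point lattice, and Du and Dick (2026) give a deterministic version. We use their blockwise least-squares method. The new ingredient is Lemma A.3, which controls aliasing for every solid set without dependence on $d$. Sharper sample counts are known for unstructured points (Dolbeault et al., 2023) and for mixed smoothness in fixed dimension (Käßemodel et al., 2026). Those results do not provide small exact blocks for the kernel matrix.

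## 6 Examples

The figures in this section are exact counts. We report no numerical experiments.

### 6.1 The Two-Dimensional Sphere

For $d=3$ we have $n=(p+1)^2$. A longitude rotation of order greater than $2p$ has block size $p+1$. By Theorems 3.3 and 3.4, no finite group improves this by more than a constant factor. The family of transformations used for Earth elevations by Sun et al. (2021) is thus optimal up to a constant.

### 6.2 Quartic Features in One Hundred Dimensions

For $d=100$ and $p=4$ we have $n=4{,}592{,}975$.

| Group | Block size |
|---|---|
| Three commuting negations | at least 574,122 |
| All coordinate negations | 5,050 |
| Best finite abelian group | 1,275 |
| Coordinate permutations | 11 |

The last entry follows from Young's rule and is attained by the standard representation.

## 7 Conclusion

We determined the optimal block size exponent for finite symmetry groups on the sphere. Where the exponent vanishes, we gave almost linear variational regression for exchangeable inputs under a leverage condition. On the torus, cyclic translations give almost linear algebra for coordinatewise decreasing spectra in every dimension.

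Our lower bounds concern block diagonalization by finite groups and do not exclude other fast algorithms. The numerical stability of Theorem 4.1 remains open, as does the question of whether polylogarithmically many orbits suffice in Theorem 3.6.

## Appendix A. Proofs

### A.1 Lemmas

A complex representation is *primitive* if it is irreducible and is not a direct sum of two or more nonzero subspaces permuted by the group. By Clifford's theorem, its restriction to a normal subgroup is isotypic. In particular, abelian normal subgroups act by scalars.

Write $\mathrm{cl}(X)$ for the number of conjugacy classes of a finite group $X$. We use the following published results.

**(F1)** A finite subgroup of $GL_w(\mathbb C)$ has an abelian normal subgroup of index at most $(\sqrt{8w}+1)^{2w^2}$. This is the Jordan–Schur theorem (Curtis and Reiner, 1962, §36).

**(F2)** Let $\Gamma\subset U(w)$ be primitive and contain the unit scalars with finite index at least $e^{w/\log w}$. If $w$ is sufficiently large, then $\Gamma$ has a normal subgroup isomorphic to an alternating group $A_q$ with $q\ge cw/\log^4w$, where $c>0$ is absolute. This is due to Green (2020), building on Collins (2008), and relies on the classification of finite simple groups.

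**(F3)** If $Y$ is normal in $X$, then $\mathrm{cl}(X)\le\mathrm{cl}(Y)\,\mathrm{cl}(X/Y)$. If $\chi$ is an irreducible character of $Y$ with stabilizer $X_\chi$, at most $\mathrm{cl}(X_\chi/Y)$ irreducible characters of $X$ lie over $\chi$ (Gallagher, 1970).

**(F4)** A subgroup of $S_q$ has at most $5^{q-1}$ conjugacy classes (Kovács and Robinson, 1993).

**(F5)** Let $\mathbf X_i$ be independent Hermitian $s\times s$ matrices of norm at most $R$. The following bounds are from Tropp (2012).

- If $\mathbf X_i\succeq0$ and $\sum\mathbb E\mathbf X_i=m\mathbf I$, then $\Pr[\lambda_{\min}(\sum\mathbf X_i)\le m/2]\le se^{-m/(8R)}$.
- If $\mathbb E\mathbf X_i=0$ and $\|\sum\mathbb E\mathbf X_i^2\|\le v$, then $\Pr[\|\sum\mathbf X_i\|\ge\eta]\le2s\exp\big(-\frac{\eta^2/2}{v+R\eta/3}\big)$.

**Lemma A.1.** *Let $L\subset PGL_w(\mathbb C)$ be the image of a finite primitive group. Then $|L|\le C^ww!$, and every subgroup of $L$ has at most $C^w$ conjugacy classes.*

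*Proof.* By (F1) and primitivity,
$$|L|\le e^{Cw^3}.\tag{5}$$
This settles bounded $w$. Both claims are also immediate if $|L|<e^{w/\log w}$.

Otherwise, make the group unitary, adjoin the unit scalars and apply (F2). We may assume $q\ge7$. The restriction to $A_q$ is isotypic, so $\mathbb C^w=X\otimes Y$, where $A_q$ acts irreducibly on $X$ and trivially on $Y$. Every element of the group acts as a tensor product. Hence $L$ embeds in $L_X\times L_Y$, the product of its projective images on the two factors.

Since $\dim X\ge q-1$, we have $q\le w+1$ and $\dim Y=O(\log^4w)$. By Schur's lemma, an element of $L_X$ is determined by the automorphism it induces on $A_q$. So $L_X$ embeds in $\mathrm{Aut}(A_q)=S_q$.

An invariant subspace or a permuted decomposition of $Y$ would give one of $\mathbb C^w$. The preimage of $L_Y$ in $SL(Y)$ is therefore finite and primitive, and (5) gives $|L_Y|\le e^{C\log^{12}w}\le C^w$. The order bound follows. The class bound follows from (F3) and (F4), by projecting a subgroup of $L$ to $L_X$. ∎

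**Lemma A.2.** *Put $\Delta=\log n/\log d$.*

1. *If $p\ge d^{5/4}$, then $d=O(\Delta)$ and $\log n=d\log(p/d)+O(\Delta)$.*
2. *If $p<d^{5/4}$, then $\log J=O(\Delta)$, and $2\log n<\log d!$ once $d$ is large.*
3. *Inequality (3) holds.*

*Proof.* The number $J$ counts multisets of $d$ pairs $(a_i,b_i)\in\mathbb N_0^2$ with $\sum a_i\le p$ and $\sum b_i\le p$. We bound it by two generating functions.

First, ignore the pairs $(0,0)$ and the limit on the number of pairs. For $t>0$,
$$\log J\le2pt+\sum_{j\ge1}\frac{(1-e^{-jt})^{-2}-1}{j}\le2pt+\frac{2\zeta(2)}t+\frac{\zeta(3)}{t^2}.$$
Here we used $(1-e^{-s})^{-2}-1\le2/s+1/s^2$. Taking $t=p^{-1/3}$ gives
$$\log J\le7p^{2/3}.\tag{6}$$

Second, keep track of the number of pairs. For $0<x<1$ and $0<y\le1/2$,
$$J\le y^{-d}x^{-2p}\prod_{a,b\ge0}(1-yx^{a+b})^{-1}\le y^{-d}x^{-2p}e^{2y/(1-x)^2}.$$
For $p\ge d$, take $x=e^{-d/p}$ and $y=\min\{1/2,d^3/p^2\}$. Since $1-x\ge d/(2p)$,
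$$J\le e^{10d}\max\{2,\ p^2/d^3\}^d.\tag{7}$$

Suppose $p\ge d^{5/4}$. The bounds $(p/d)^{d-1}\le n\le2(2ep/d)^d$ give $\log n=d\log(p/d)+O(d+\log p)$. They also give $\log n\ge\frac{d-1}5\log p$, so $d+\log p=O(\Delta)$. This proves part 1. Together with (7) and $\log d!=d\log d+O(d)$, it proves (3) in this range.

If $p\le\sqrt d$, then $n\ge d^{p/2}$. If $\sqrt d<p<d^{5/4}$, then $n\ge2^{\min(p,d-1)}$ and $p^{2/3}\le d^{-1/6}\min(p,d)$. In both cases (6) gives $\log J=O(\Delta)$, which implies (3). Finally, $p<d^{5/4}$ implies $\log n\le\frac14d\log d+O(d)$, which completes part 2. ∎

**Lemma A.3.** *Let $\delta>0$, and let $I\subset\mathbb Z^d$ be solid with $n$ elements. Let $T\ge8n^{1+\delta}$ be prime, and draw $g$ uniformly from $\mathbb F_T^d$. With probability at least $3/4$, every class*
$$I^{(t)}=\{h\in I:g\cdot h\equiv t \pmod T\}$$
*has at most $C_\delta n^\delta$ elements.*

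*Proof.* Solidity gives $\prod_c(2|h_c|+1)\le n$ for $h\in I$. In particular, distinct coordinate values that occur in $I$ remain distinct modulo $T$. Put $r=\lceil1/\delta\rceil$ and consider two properties:

- (a) No nonzero $h\in I$ has $g\cdot h\equiv0$.
- (b) Every class has affine dimension less than $r$ over $\mathbb F_T$.

Property (a) fails with probability at most $n/T\le1/8$. Any $r+1$ affinely independent points fall in one class with probability $T^{-r}$. So (b) fails with probability at most $n^{r+1}T^{-r}\le1/8$. This is the usual union bound for list decoding of random linear codes. Assume now that both properties hold.

Choose $\ell_0=\ell_0(\delta)\ge1$ with $2\sum_{\ell\ge\ell_0}2^{-\delta\ell}\le1/2$. Partition $\mathbb Z$ into weighted cells:

- singletons $\{v\}$ with $|v|<2^{\ell_0}$, each of weight $\theta=2^{-\ell_0-2}$;
- intervals $\pm[2^\ell,2^{\ell+1})$ with $\ell\ge\ell_0$, each of weight $2^{-\delta\ell}$.

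The weights sum to at most one.

Fix a nonempty class and build a tree with that class at the root. If the elements of a node occupy several cells in some coordinate, choose such a coordinate and split the node by cell. Give each edge the weight of its cell. If there is no such coordinate, the node is a leaf.

Two elements $h,h'$ of a leaf satisfy $|h_c-h'_c|\le|h_c|$ for every $c$. Hence $h-h'\in I$, and (a) gives $h=h'$. So the leaves are exactly the elements of the class.

Consider the path to a leaf $h$. No coordinate is used twice. Each singleton edge lowers the affine dimension, so by (b) there are fewer than $r$ such edges. The interval edges satisfy $\prod2^\ell\le\prod_c(2|h_c|+1)\le n$. The product of the weights along the path is therefore at least $\theta^rn^{-\delta}$.

At each node, the outgoing weights sum to at most one. The path products over all leaves therefore also sum to at most one, as in Kraft's inequality. Hence there are at most $\theta^{-r}n^\delta$ leaves. ∎

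### A.2 Proofs for Section 3

**Proof of Proposition 3.2.** The kernel $k-Q_W$ reproduces $W^\perp\subset\mathcal H$. Its operator norm is the supremum of $\|h\|_{L_2}^2$ over unit vectors of $W^\perp$. Its trace is the sum of $\|h\|^2_{L_2}$ over an orthonormal basis of $W^\perp$.

The orthogonal projection $V\to W$ commutes with $G$. If $m<b(G,V)$, it cannot be injective. Then $V\cap W^\perp\ne\{0\}$, which proves part 1. Its rank is always at most $mD(G,V)$, so $\dim(V\cap W^\perp)\ge n-mD(G,V)$. This proves part 2.

For the converse, $\|k-Q_V\|$ is the next eigenvalue, which is less than $\lambda$. Choose increasing finite invariant sets $Z_j$ with dense union. Let $W_j$ be the projection of $V$ onto $\operatorname{span}\{k(\cdot,z):z\in Z_j\}$. Each $W_j$ is an equivariant image of $V$, so its block size is at most $b(G,V)$. The projectors onto $W_j$ converge in norm to the projector onto $V$. Thus $W_j$ has the required error for large $j$. ∎

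**Proof of Theorem 3.3.** Put $j=\lfloor p/2\rfloor$. An abelian subgroup of $O(d)$ splits $\mathbb R^d$ into $s\ge\lceil d/2\rceil$ orthogonal invariant subspaces of dimension at most two. The squared norms of the $s$ components are invariant and algebraically independent. Their monomials of degree $j$ are linearly independent elements of $V_p$. So the trivial character has multiplicity at least $\binom{s-1+j}{j}$.

For equality, use complex coordinates $z_1,\dots,z_{\lfloor d/2\rfloor}$, with one further real coordinate $x$ if $d$ is odd. Rotate each $z_i$ independently through multiples of $2\pi/(2p+1)$, and allow $x\mapsto-x$.

The monomials $z^a\bar z^{a'}x^c$ of total degree $p$ or $p-1$ form a basis of $V_p$. The character of such a monomial determines $a-a'$ and $c \bmod 2$. It therefore determines the parity of the degree, and hence the degree itself. What remains free is the list of $\lceil d/2\rceil$ nonnegative integers $\min(a_i,a_i')$ and, for odd $d$, $\lfloor c/2\rfloor$. Their sum is fixed and at most $j$. This gives the matching upper bound.

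The asymptotic statement follows from Stirling's formula. ∎

**Proof of Proposition 3.5.** For a subgroup $H\subset G$,
$$D(G,V_p)\le[G:H]\,D(H,V_p).\tag{8}$$
Indeed, by Frobenius reciprocity, each $G$-irreducible in $V_p$ occurs in the induction of some $H$-irreducible in $V_p$.

*Step 1: separate the real and complex directions.* Choose $v\ge0$ as large as possible such that some subgroup $H$ of index at most $2^v$ preserves both an orthogonal decomposition
$$\mathbb R^d=U\oplus E,\qquad \dim_{\mathbb R}E=2v,$$
and a complex structure on $E$. The value $v=0$ is always allowed. Put $u=\dim U=d-2v$.

We claim that every abelian normal subgroup $A$ of $H$ acts on $U_{\mathbb C}$ by $\pm1$-valued characters. Suppose not. The nonreal weight spaces of $A$ then sum to the complexification of an $H$-invariant subspace $U'\subset U$ of dimension $2v'>0$. The weights form $s\le v'$ conjugate pairs.

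The group $H$ permutes the $2^s$ ways of selecting one weight from each pair. The stabilizer of one selection has index at most $2^{v'}$ in $H$. It commutes with the operator that equals $i$ on the selected weight spaces and $-i$ on their conjugates. This operator is real, so it is a complex structure on $U'$. Replacing $E$ by $E\oplus U'$ contradicts the maximality of $v$, and the claim follows.

*Step 2: find a large abelian subgroup.* The group $H$ acts faithfully and complex-linearly on $U_{\mathbb C}\oplus E$. Every irreducible representation is induced from a primitive one. We can therefore split $U_{\mathbb C}$ and $E$ into complex subspaces $W_i$ that $H$ permutes, such that the stabilizer of each $W_i$ acts primitively on it.

Let $w_i=\dim W_i$, and let $L_i$ be the projective image of that stabilizer. Suppose $r$ of these subspaces lie in $E$ and $r'$ lie in $U_{\mathbb C}$. Then $r\le v$. Let $\Pi\subset S_r$ be the permutation group induced on the subspaces in $E$.

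Let $H_0$ consist of the elements that preserve every $W_i$. Let $A\subset H_0$ consist of those that act by a scalar on each $W_i$. Then $A$ is abelian and normal in $H$, and $H_0/A$ embeds in $\prod_iL_i$. Lemma A.1 and the bound $w_i!\le d^{w_i-1}$ give
$$[H:A]\le|\Pi|\,r'!\prod_i|L_i|\le C^d\,|\Pi|\,d^{\,u+v-r}.\tag{9}$$

Every subgroup of $H/A$ has a subnormal series whose factors are a permutation group of degree at most $d$ and one subgroup of each $L_i$. By (F3), (F4) and Lemma A.1,
$$\mathrm{cl}(X)\le C^d\quad\text{for every subgroup }X\subset H/A.\tag{10}$$

*Step 3: count the characters of $A$.* Let $\chi_1,\dots,\chi_r$ be the characters by which $A$ acts on the subspaces in $E$. Let $\mathcal E$ be the group generated by its characters on $U_{\mathbb C}$. Step 1 gives $|\mathcal E|\le2^u$. Define
$$B(p)=\{a\in\mathbb Z^r:|a|_1\le p\},\qquad \Omega=\Big\{\epsilon\prod_i\chi_i^{a_i}:\epsilon\in\mathcal E,\ a\in B(p)\Big\}.$$
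The complexification of $\mathbb R^d$ is $U_{\mathbb C}\oplus E\oplus\bar E$. Hence every character of $A$ in $V_p$ belongs to $\Omega$. The surjection $\mathcal E\times B(p)\to\Omega$ is $H$-equivariant, so
$$|\Omega|\le2^u|B(p)|,\qquad|\Omega/H|\le2^u|B(p)/\Pi|.\tag{11}$$

The key point is that a large $\Pi$ has correspondingly few orbits. Writing $\Pi_a$ for the stabilizer of $a$,
$$|\Pi|\,|B(p)/\Pi|=\sum_{a\in B(p)}|\Pi_a|\le\sum_{a\in B(p)}|(S_r)_a|=r!\,|B(p)/S_r|\le|B(p+r^2)|.\tag{12}$$
For the last inequality, sort a vector increasingly and add $(0,1,\dots,r-1)$. The result has distinct entries, and its $r!$ rearrangements lie in $B(p+r^2)$. Different $S_r$-orbits give disjoint sets of rearrangements.

*Step 4: combine the counts.* Let $\mathcal R$ be the set of irreducibles of $H$ lying over $\Omega$. It contains every irreducible in $V_p$. By (F3) and (10),
$$|\mathcal R|\le C^d|\Omega/H|.$$
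Since $\Omega$ is $H$-invariant, each $\rho\in\mathcal R$ occurs exactly $\dim\rho$ times in $\bigoplus_{\chi\in\Omega}\operatorname{Ind}_A^H\chi$. Thus
$$\sum_{\rho\in\mathcal R}(\dim\rho)^2=|\Omega|\,[H:A].$$
Cauchy–Schwarz, followed by (9), (11) and (12), yields
$$D(H,V_p)^2\le C^d\,|\Omega/H|\,|\Omega|\,[H:A]\le C^d\,d^{\,u+v-r}\,|B(p+r^2)|^2.\tag{13}$$

Put $x=\max\{d,p/d\}$. For $r\ge1$,
$$|B(p+r^2)|\le2^r\binom{p+r^2+r}{r}\le\big(2e(1+r+p/r)\big)^r\le(4exd/r)^r\le C^dx^r.$$
The final bound also holds for $r=0$. Since $u+v+r\le d$, inequality (13) gives $D(H,V_p)^2\le C^dx^d$. For fixed $d$, it also gives $D(H,V_p)\le C_dp^r\le C_dp^{\lfloor d/2\rfloor}$. Applying (8), with $[G:H]\le2^{d/2}$, proves both assertions. ∎

**Proof of Theorem 3.4.** The space $V_p$ is a quotient of the permutation representation of $S_d$ on $I_p$. The squares of the multiplicities of that representation sum to $J$. Hence
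$$b^\star\le b(S_d,V_p)\le\sqrt J.\tag{14}$$
Both exponents in the claimed formula lie in $[0,1]$, so we may assume that $d$ is large.

If $p<d^{5/4}$, Lemma A.2 shows that the main term is zero and that $\log b^\star=O(\Delta)$.

Suppose $p\ge d^{5/4}$. Theorem 3.3 and Lemma A.2 give
$$\log b^\star\le\tfrac d2\log(p/d)+O(d)=\tfrac12\log n+O(\Delta).$$
Inequalities (14) and (3) give
$$\log b^\star\le\big(\log n-\tfrac12\log d!\big)_++O(\Delta).$$
In the other direction, (1), Proposition 3.5 and Lemma A.2 give
$$\log b^\star\ge\log n-\max\big\{\tfrac12\log d!,\ \tfrac12\log n\big\}-O(\Delta).$$
Together with $b^\star\ge1$, these bounds prove the formula.

For fixed $d$ we have $n\ge c_dp^{d-1}$. The second bound in Proposition 3.5 then gives $b^\star\ge c_dp^{\lceil d/2\rceil-1}$. By Theorem 3.3, this is the order of $b^{\rm ab}$.

It remains to prove (2). Along a subsequence with bounded $d\ge3$, both sides fail. If $d\to\infty$, the formula shows that $b^\star=n^{o(1)}$ exactly when $d\log d\ge(2-o(1))\log n$. This is equivalent to the right side of (2). ∎

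**Proof of Theorem 3.6.** Put $\delta=\varepsilon/5$ and choose a prime $T\in[8n^{1+\delta},16n^{1+\delta}]$. Choose $g$ as in Lemma A.3, so that all classes have size at most $L=C_\delta n^\delta$. Draw $m=\lceil8L\log(4n)\rceil$ independent uniform points $z_j$, and set
$$Z=\{z_j+sg/T:1\le j\le m,\ 0\le s<T\}.$$

Write $e_h(x)=e^{2\pi ih\cdot x}$ and $\boldsymbol\Phi_t=[e_h(z_j)]_{j,\,h\in I^{(t)}}$. By (F5), the probability that $\boldsymbol\Phi_t^*\boldsymbol\Phi_t\succeq(m/2)\mathbf I$ fails for some nonempty class is at most
$$\sum_t|I^{(t)}|\,e^{-m/(8L)}\le1/4.$$
Assume that no class fails.

The values of $f$ on $Z$ determine
$$f_t(z_j)=\frac1T\sum_{s=0}^{T-1}e^{-2\pi ist/T}f(z_j+sg/T).$$
This average retains exactly the frequencies with $g\cdot h\equiv t$. Let $\mathcal Lf$ be the sum over $t$ of the least-squares fits to these values from $\operatorname{span}\{e_h:h\in I^{(t)}\}$.

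For $h\in I$ we have $\mathcal Le_h=e_h$. For $h\notin I$, only one class receives nonzero data, and that data vector has squared norm $m$. Hence $\|\mathcal Le_h\|_{L_2}^2\le2$. Since $\mathcal Le_h\perp e_h$, we get $\|e_h-\mathcal Le_h\|_{L_2}^2\le3$.

The Fourier coefficients of the GP are uncorrelated, and the conditional mean is its best predictor. Therefore
$$\operatorname{tr}(k-Q_Z)\le\mathbb E\|f-\mathcal Lf\|_{L_2}^2=\sum_h\lambda_h\|e_h-\mathcal Le_h\|_{L_2}^2\le3\sum_{h\notin I}\lambda_h .$$

The matrix $\mathbf K_{ZZ}+\sigma^2\mathbf I$ is block circulant and is determined by $Tm^2$ kernel values. Applying $m^2$ DFTs reduces it to $T$ blocks of size $m$. The total cost is $O(Tm^2\log T+Tm^3)\le C_\varepsilon n^{1+\varepsilon}$.

Finally, suppose the spectrum is coordinatewise decreasing. Group the frequencies with $\lambda_h>0$ into sign classes. Order the classes by decreasing eigenvalue, breaking ties by increasing $|h|_1$. Every initial segment is solid. A class with $s\ge1$ nonzero coordinates adds $2^s$ elements to a segment that already has at least $3^s-2^s\ge2^{s-1}$ elements.

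So each step at most triples the size. Some solid set of size at most $3n$ therefore contains $n$ largest eigenvalues, or all the positive ones. Apply the result to that set. ∎

### A.3 Proofs for Section 4

**Proof of Theorem 4.1.** For a matrix $g=(g_{ab})_{a,b=0}^p$ with $g_{00}=1$, define
$$\mathbf X_g(\alpha,\beta)=\prod_{i=1}^dg_{\alpha_i\beta_i},\qquad\alpha,\beta\in I_p.$$
This matrix belongs to $\mathcal A$. Its $J$ free entries are distinct monomials in the entries of $g$, so they are linearly independent functions of $g$.

Draw $J$ matrices $g$ independently, with Gaussian entries apart from $g_{00}$. Almost surely, the resulting $\mathbf X_g$ form a basis of $\mathcal A$. Expanding a given matrix in this basis requires one $J\times J$ linear solve.

Almost surely, each $g$ also has a triangular factorization $g=LU$ with $L_{00}=U_{00}=1$. Expanding the product gives
$$\mathbf X_g(\alpha,\beta)=\sum_\gamma\prod_iL_{\alpha_i\gamma_i}U_{\gamma_i\beta_i}.$$
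Only indices $\gamma\le\alpha$ contribute, and these lie in $I_p$. Hence $\mathbf X_g=\mathbf X_L\mathbf X_U$.

For the same reason, $\mathbf X_L$ can be applied one coordinate at a time without leaving $I_p$. The update for coordinate $i$ changes entry $\alpha$ only if $\alpha_i>0$, and then uses $\alpha_i+1\le2\alpha_i$ terms. All updates together use at most $2p\bar n$ terms. The same holds for $\mathbf X_U$ by transposition. Thus any matrix in $\mathcal A$ can be applied to a vector in $O(Jp\bar n)=nJ^{O(1)}$ operations.

A matrix in $\mathcal A$ is determined by its columns at one representative $\beta$ of each orbit in $I_p$. There are at most $J$ such orbits. Computing these columns gives matrix products.

If $\mathbf X\in\mathcal A$ is symmetric, then $\varphi(\mathbf X)\in\mathcal A$, and the minimal polynomial of $\mathbf X$ has degree at most $J$. The Lanczos iteration started at a coordinate vector $\mathbf e_\beta$ therefore ends within $J$ steps. Diagonalizing its tridiagonal matrix gives $\varphi(\mathbf X)\mathbf e_\beta$ exactly. Repeating this for each representative gives $\varphi(\mathbf X)$. Its trace is the sum of the representative diagonal entries, weighted by orbit size. ∎

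**Proof of Corollary 4.2.** The kernel matrix of the design, plus $\sigma^2\mathbf I$, belongs to $\mathcal A$. Apply Theorem 4.1 with $\varphi(t)=1/t$ and $\varphi(t)=\log t$. ∎

**The matrix $\mathbf C$ for an inner-product kernel.** Let $\lambda_\ell$ be the eigenvalue at degree $\ell$. Extend an orthonormal basis $Y_{\ell j}$ of real spherical harmonics to homogeneous polynomials. The polynomial
$$Q(x,x')=\sum_{\ell\le p}\lambda_\ell\sum_jY_{\ell j}(x)Y_{\ell j}(x')$$
is $O(d)$-invariant and has a positive semidefinite coefficient matrix. This matrix is $\mathbf C\in\mathcal A$.

By the addition formula, $Q$ is an explicit combination of the terms $(x^\top x')^{\ell-2s}\|x\|^{2s}\|x'\|^{2s}$. The $(\alpha,\beta)$ coefficient of each term is a sum of products of multinomial coefficients, indexed by $\gamma\le\alpha$. Given $\lambda_0,\dots,\lambda_p$, all free entries of $\mathbf C$ therefore cost $nJ^{O(1)}$ operations.

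**Proof of Theorem 4.3.** For $\mathbf S\in\mathcal A$ we have $\operatorname{tr}(\mathbf P\mathbf S)=\operatorname{tr}(\bar{\mathbf P}\mathbf S)$. Maximizing (4) gives $\mathbf m^\star$ and $\bar{\mathbf P}^{-1}$.

Since $\mathbf C^{1/2}\in\mathcal A$, forming $\bar{\mathbf P}$ reduces to averaging $\sum_i\phi(x_i)\phi(x_i)^\top$ over permutations. For one input $x$, the $(\alpha,\beta)$ entry of the average is the monomial symmetric polynomial with exponent $\alpha+\beta$, divided by its number of terms.

There are at most $J$ such polynomials $M_\nu$, one for each partition $\nu$ of size at most $2p$ with at most $d$ parts. They satisfy
$$M_\nu(x_{1:j})=M_\nu(x_{1:j-1})+\sum_{a}x_j^aM_{\nu\setminus a}(x_{1:j-1}),$$
where $a$ ranges over the distinct parts of $\nu$. Evaluating all of them costs $O(dpJ)$ per input. Theorem 4.1 now proves part 1.

For part 2, put $\mathbf P_0=\mathbb E\mathbf P$. This matrix belongs to $\mathcal A$ because $\mu$ is permutation-invariant. The vectors $\mathbf v_i=\sigma^{-1}\mathbf P_0^{-1/2}\psi(x_i)$ satisfy $\|\mathbf v_i\|^2\le\tau$ and $\sum_i\mathbb E\mathbf v_i\mathbf v_i^\top\preceq\mathbf I$.

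Apply (F5) to the centered matrices $\mathbf v_i\mathbf v_i^\top-\mathbb E\mathbf v_i\mathbf v_i^\top$, with $R=v=\tau$. Except with probability $2\bar n\exp(-3\eta^2/(8\tau))\le\delta$,
$$(1-\eta)\mathbf P_0\preceq\mathbf P\preceq(1+\eta)\mathbf P_0 .$$
Averaging over permutations gives the same bounds for $\bar{\mathbf P}$. Comparing the two and inverting proves the covariance inequality.

The matrix $\bar{\mathbf S}\mathbf P$ is self-adjoint for the $\mathbf P$-inner product. Since $\eta\le1/5$, its spectrum lies in $[2/3,3/2]$. So $\mathbf I-\bar{\mathbf S}\mathbf P$ has norm at most $1/2$. Each step needs one $O(N\bar n)$ pass through the monomial features and a constant number of applications of matrices in $\mathcal A$.

Finally, suppose $\mu$ dominates $c$ times the uniform measure on the sphere. The addition formula gives $h(x)^2\le(n/c)\|h\|_{L_2(\mu)}^2$ for $h\in V_p$. Hence
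$$\sigma^{-2}\psi(x)^\top\mathbf P_0^{-1}\psi(x)=\sup_{\mathbf a\ne0}\frac{(\mathbf a^\top\psi(x))^2}{\sigma^2\|\mathbf a\|^2+N\|\mathbf a^\top\psi\|_{L_2(\mu)}^2}\le\frac n{cN},$$
which is the leverage bound stated after the theorem. ∎
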